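# Sharp Limits of Spectral Residual Correction under RMS Matching and Inexact Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

AIMuon adds a separately orthogonalized gradient–momentum residual, with coefficient $c$, to the Muon step. Its stationarity bound holds for $0<c<4$ and does not depend on the momentum $\beta$, but it omits RMS matching and Newton–Schulz approximation. We determine how far this independence of $\beta$ extends. The setting is one parameter matrix, a constant stepsize $\eta$, and exact arithmetic without weight decay or numerical stabilizers.

With RMS matching and five Newton–Schulz steps, the independence fails for every $c>0$, already on $3\times3$ matrices. For each $\eta$ and each $\beta$ close enough to one, there is an $L$-smooth, lower-bounded objective on which the loss tends to infinity and every gradient has norm $\Omega(\eta L/(1-\beta))$. With RMS matching and exact full-rank polar factors, the independence holds for $0<c<1+1/\sqrt2$, and fails above that value in large dimension. If a clip replaces RMS matching and the orthogonalizer has error $\delta<1/3$, the exact worst-case threshold that $c$ must exceed is $\delta^2/(1-\delta+\sqrt{1-3\delta})^2\approx\delta^2/4$. For mixing before orthogonalization, it is $2\delta/(1+\delta)$.

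## 1 Introduction

Muon (Jordan et al., 2024) moves along an approximately orthogonalized momentum matrix. The usual analysis treats the lag between momentum and gradient as an error. This produces a term of order $\eta L/(1-\beta)$, which grows with the memory of the optimizer.

Ren et al. (2026a) introduce AIMuon and prove a bound with no such term. For $0<c<4$, neither their bound nor their admissible stepsize involves $\beta$. The residual correction dissipates the lag, so the lag never has to be small.

Their theorem concerns an unnormalized update with exact matrix signs. Their implementation replaces the signs by five Newton–Schulz steps and rescales the result to the length of the Muon step. We ask whether the guarantee survives these two changes, and for which $c$.

The results are as follows.

- **The implemented update admits no momentum-free bound.** For every $c>0$ and every matrix shape with both sides at least three, its worst-case noiseless error floor is $\Theta(\eta L/(1-\beta))$ as $\beta\to1$. For small $c$ and large matrices, the same holds for arbitrarily accurate Newton–Schulz approximations (Theorem 1 and Proposition 1).

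- **RMS matching alone has the exact threshold $1+1/\sqrt2$.** With full-rank polar factors, we prove a momentum-free stochastic bound below this value. Above it we give counterexamples in large dimension (Theorem 2).

- **Clipping restores the guarantee.** For worst-case orthogonalization error $\delta<1/3$, we find the exact threshold on $c$ for a clipped, separately orthogonalized residual. We also find it for a residual mixed in before orthogonalization. The first is quadratic in $\delta$ and the second is linear (Theorem 3). The positive results cover Newton–Schulz maps of depth logarithmic in the dimension.

## 2 Background and Related Work

We first discuss the closest work, then define the updates and the property under study.

### 2.1 Related Work

**Energy arguments.** AIMuon comes from the AIM framework of Ren et al. (2026b). Its analysis adds a convex function of the momentum to the loss, as do the analyses of Lion and Muon by Chen et al. (2024, 2025). Our upper bounds use this device. What is new are the inequalities that carry it through normalization and inexactness, and the proofs that their ranges cannot be enlarged.

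**Inexact orthogonalization.** Shulgin et al. (2025) introduce the additive error model used below. Their momentum bound follows the tracking argument of Cutkosky and Mehta (2020) and contains $\eta L/(1-\beta)$. Peng et al. (2026), Wang et al. (2026), and Li and Tan (2026) analyze Muon with finitely many Newton–Schulz steps. The deterministic theorem of Li and Tan takes a stepsize proportional to $1-\beta$. These papers do not treat a separately orthogonalized residual.

**Counterexamples.** Muon can fail on nonsmooth convex functions (Parshakova et al., 2026) and under noise (Do et al., 2026). Our examples are smooth and noiseless. Prescribing a bad trajectory and then interpolating an objective is an established method (Drori and Shamir, 2020; Goujaud et al., 2023). We use the extension formula of Azagra et al. (2018). The opposition between storage functions and energy-producing cycles comes from dissipativity theory (Willems, 1972).

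### 2.2 Update Rules

Let $F:\mathbb R^{m\times n}\to\mathbb R$ and $r=\min(m,n)$. We keep the two assumptions of Ren et al. (2026a).

**Assumption 1.** $F$ is bounded below and $\nabla F$ is $L$-Lipschitz in the Frobenius norm. The point $\Theta_0$ is deterministic, and $\Delta=F(\Theta_0)-\inf F$.

**Assumption 2.** Given the past, $G_k$ has mean $\nabla F(\Theta_k)$ and Frobenius variance at most $\sigma^2/B$.

Starting from $M_{-1}=0$, the iteration is

$$
M_k=\beta M_{k-1}+(1-\beta)G_k,\qquad E_k=G_k-M_k,\qquad \Theta_{k+1}=\Theta_k-\eta\,\mathcal O(M_k,E_k).
\tag{1}
$$

An *orthogonalizer* is a bounded Borel map $P$ with $P(tA)=P(A)$ for $t>0$ and $\langle A,P(A)\rangle\ge\alpha\|A\|_F$ for some $\alpha>0$. For $c>0$, put

$$
D^M=P(M),\quad D^E=P(E),\quad \nu^M=\langle M,D^M\rangle,\quad \nu^E=\langle E,D^E\rangle,\quad \widetilde O=\nu^MD^M+c\,\nu^ED^E .
$$

We study three rules:

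$$
\begin{aligned}
\text{RMS-matched:}\quad&\mathcal O=\|D^M\|_F\,\widetilde O/\|\widetilde O\|_F,\\
\text{Clipped:}\quad&\mathcal O=D^M+\lambda D^E,\qquad \lambda=\min\{c\,\nu^E/\nu^M,\ 1/2\},\\
\text{Inside:}\quad&\mathcal O=P(M+cE),\qquad c\le1 .
\end{aligned}
$$

In the first rule, $\mathcal O=0$ if $\widetilde O=0$. In the second, $\lambda=1/2$ if $M=0$.

The RMS-matched rule is Algorithm 1 of Ren et al. (2026a), with zero weight decay, zero stabilizers, and the shape factor absorbed into $\eta$. The inside rule is the direction of their Inside-MSign ablation before rescaling. The clipped rule is our modification.

### 2.3 Exact and Approximate Orthogonalizers

Let $A=U\Sigma V^\top$ be a thin SVD with $r$ columns.

**Exact polar factors.** Here $P(A)=UV^\top$, with any fixed scale-invariant Borel choice at rank-deficient inputs. On full-rank inputs this equals $\operatorname{MSign}(A)$, the polar factor of the compact SVD. If $\beta>0$ and the noise has a conditional density, then $M_k$ and $E_k$ have full rank almost surely.

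**Continuous spectral maps.** Here $P(A)=U\phi(\Sigma/\|A\|_F)V^\top$ and $P(0)=0$. The function $\phi$ is continuous on $[0,1]$, vanishes at $0$, and is positive elsewhere. The map $\operatorname{NS}_J$ has $\phi=p^{\circ J}$, where

$$
p(x)=3.4445x-4.7750x^3+2.0315x^5 .
$$

**Accuracy.** We call $P$ *$\delta$-accurate* if there is a function $K\ge0$ with $K(0)=0$ such that, for all $A,A'$,

$$
\begin{gathered}
\|P(A)\|_2\le1+\delta,\qquad \langle A,P(A)\rangle\ge(1-\delta)\|A\|_*,\\
\langle P(A),A-A'\rangle\ge K(A)-K(A')-\delta\|A-A'\|_* .
\end{gathered}
\tag{2}
$$

The additive error bound $\|P(A)-\operatorname{MSign}(A)\|_2\le\delta$ implies (2) with $K=\|\cdot\|_*$. Condition (2) also admits polynomial maps, which violate the additive bound at tiny singular values (Lemma 6).

### 2.4 Momentum Stability

Fix a rule, $c$, $P$, and the matrix shape, and let $R=\sup\|\mathcal O\|_F$.

**Definition.** The rule is *stable with constant $\gamma>0$* if, under Assumptions 1 and 2, for all $\beta\in[0,1)$, $\eta>0$, and $T\ge1$,

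$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(\Theta_k)\|_*
\le\frac1\gamma\left(\frac{\Delta}{\eta T}+\frac{R^2\eta L}{2}+\frac{R\sigma}{\sqrt B}\right).
\tag{3}
$$

It is *unstable* if there are $C>0$ and $\beta_0<1$ with the following property. For all $\beta\in[\beta_0,1)$ and $\eta,L>0$, there is an $F$ satisfying Assumption 1 on which (1), run with exact gradients from $\Theta_0=0$, gives

$$
\|\nabla F(\Theta_k)\|_F\ge\frac{C\eta L}{1-\beta}\quad\text{for every }k,\qquad F(\Theta_k)\to+\infty .
\tag{4}
$$

Bound (3) is the analogue, for steps of bounded length, of the guarantee of Ren et al. (2026a). Property (4) excludes any noiseless error floor that is independent of $\beta$, however small the stepsize. Its order in $\beta$ is the worst possible.

**Proposition 1 (Tracking bound).** For each of the three rules, under Assumption 1 and with exact gradients,

$$
\limsup_{T\to\infty}\frac1T\sum_{k<T}\|\nabla F(\Theta_k)\|_F\le \frac{C'\eta L}{1-\beta},
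$$

where $C'$ depends only on $c$ and $P$.

## 3 Main Results: Where the Guarantee Survives

All proofs are in the appendices.

### 3.1 The Implemented Update

**Theorem 1 (Instability with Newton–Schulz maps).** The RMS-matched rule is unstable in each of the following cases.

(a) $P=\operatorname{NS}_5$, $r\ge3$, and $c>0$ is arbitrary.

(b) $P$ is a continuous spectral map with $|\phi-1|\le1/3$ on $[\ell,1]$, and $c>0$ satisfies

$$
|1-c|>\frac2{\sqrt j}+\ell\sqrt{2j}
$$

for some integer $1\le j\le r-2$ with $j\ell^2\le1/2$.

For $\ell\le0.01$ and $r\ge102$, part (b) with $j=100$ covers every $0<c\le0.65$. This includes the values $0.045$ to $0.05$ used in the main experiments of Ren et al. (2026a). In this range, a more accurate polynomial does not help.

### 3.2 RMS Matching with Exact Polar Factors

**Theorem 2 (Exact threshold).** Consider the RMS-matched rule with exact polar factors, as defined in Section 2.3.

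(a) If $0<c<1+1/\sqrt2$, it is stable in every dimension, with $R=\sqrt r$ and

$$
\gamma=\frac{1-(3-2\sqrt2)c-|1-c|}{14}.
$$

(b) If $c>1+1/\sqrt2$, it is unstable for all sufficiently large $r$.

RMS matching therefore moves the upper end of the dimension-free range from at least $4$ to exactly $1+1/\sqrt2\approx1.707$.

### 3.3 Inexact Orthogonalization without RMS Matching

For $0<\delta<1/3$, define

$$
c_{\rm sep}(\delta)=\left(\frac{\delta}{1-\delta+\sqrt{1-3\delta}}\right)^2,\qquad
c_{\rm in}(\delta)=\frac{2\delta}{1+\delta}.
$$

**Theorem 3 (Exact correction strengths).** Let $0<\delta<1/3$.

(a) For every $\delta$-accurate $P$, the clipped rule is stable if $c>c_{\rm sep}(\delta)$, and the inside rule is stable if $c_{\rm in}(\delta)<c\le1$. In both cases $R\le2\sqrt r$, and $\gamma$ depends only on $c$ and $\delta$.

(b) Let $r\ge4$. If $0<c<c_{\rm sep}(\delta)$, the clipped rule is unstable for some $P$ with $\|P-\operatorname{MSign}\|_2\le\delta$ everywhere. If $0<c<c_{\rm in}(\delta)$, the same is true of the inside rule.

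At $\delta=1/4$, the two thresholds are $0.04$ and $0.4$. Their ratio grows like $8/\delta$ as $\delta\to0$.

**Corollary 1 (A stable Newton–Schulz update).** If $r\le3.2^J/14$ and $c\ge1/4$, the clipped rule with $P=\operatorname{NS}_J$ is stable.

Five steps suffice for $r\le23$, and nine for $r\le2500$. In particular, for $3\le r\le23$ and $c\ge1/4$, the same two $\operatorname{NS}_5$ directions give a stable method when clipped and an unstable one when RMS-matched.

### 3.4 Conceptual Insights

**Loops in momentum space produce instability.** With $\tau=\beta/(1-\beta)$, the momentum recursion is equivalent to

$$
E_k=\tau(M_k-M_{k-1}).
\tag{5}
$$

On the time scale $k/\tau$, the residual is thus the velocity of the momentum. Define the *power*

$$
\Pi(M,E)=\langle M+E,\mathcal O(M,E)\rangle ,
$$

which is the first-order decrease of the loss per unit stepsize. Each counterexample is a closed momentum loop with negative mean power. One spare coordinate keeps the parameters advancing, so that a smooth objective can supply the required gradients forever.

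**RMS matching removes radial damping.** If $E$ is parallel to $M$ and does not reverse the step, the RMS-matched update equals $D^M$ whatever the size of $E$. The clipped update lengthens while the momentum grows and shortens while it decays. In the exact case this adds $c\|E\|_*^2/\|M\|_*$ to the power until the clip is reached. Orthogonalization error subtracts at most $\delta\|E\|_*$, and the momentum contributes $\|M\|_*$. Balancing the three terms explains the scale $c\approx\delta^2/4$.

## 4 Conclusion

The momentum-free guarantee for AIMuon extends to RMS matching with exact full-rank polar factors up to $c=1+1/\sqrt2$. It does not extend to the RMS-matched $\operatorname{NS}_5$ update for any $c>0$ once $r\ge3$. Clipping the residual weight in place of RMS matching recovers the guarantee for errors $\delta<1/3$, with a sharp threshold of order $\delta^2$.

**Limitations and outlook.** The counterexamples depend on $\eta$ and $\beta$, need not be convex, and require $\beta\ge\beta_0$ for a $\beta_0$ that we have not estimated. They do not contradict the reported gains at $\beta=0.9$ and $0.95$. We have not tested the clipped rule in training.

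The thresholds in Theorem 3 are worst-case over orthogonalizers, so a particular polynomial may need less correction. We leave open the behavior exactly at the thresholds, and the threshold of Theorem 2 at each fixed $r$.

## Appendix A. Criteria for Stability and Instability

Write $O_k=\mathcal O(M_k,E_k)$ and $\Pi_k=\langle G_k,O_k\rangle$. Smoothness gives

$$
F(\Theta_{k+1})\le F(\Theta_k)-\eta\Pi_k+\eta R\|G_k-\nabla F(\Theta_k)\|_F+\tfrac12L\eta^2R^2 .
\tag{6}
$$

### A.1 Upper Bounds

**Lemma 1 (Storage criterion).** Let $K\ge0$ and $K(0)=0$. Suppose that every trajectory satisfies

$$
\Pi_k\ge\gamma\|G_k\|_*+\tau\bigl(K(M_k)-K(M_{k-1})\bigr).
$$

Then the rule is stable with constant $\gamma$.

*Proof.* Sum (6) over $k<T$. The $K$ terms telescope to $\tau K(M_{T-1})\ge0$ and may be dropped. Take expectations. By Jensen's inequality, $\mathbb E\|G_k\|_*\ge\mathbb E\|\nabla F(\Theta_k)\|_*$ and $\mathbb E\|G_k-\nabla F(\Theta_k)\|_F\le\sigma/\sqrt B$. ∎

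*Proof of Proposition 1.* This is the standard tracking argument. Constants $C_i$ depend only on $c$ and $P$.

For the first two rules and $M\ne0$,

$$
\|\mathcal O-D^M\|_F\le2c\,\frac{\nu^E}{\nu^M}\|D^E\|_F\le C_1\frac{\|E\|_F}{\|M\|_F}.
$$

Hence $\langle M,\mathcal O\rangle\ge\alpha\|M\|_F-C_1\|E\|_F$, which also holds at $M=0$. For the inside rule, $\langle M+cE,\mathcal O\rangle\ge\alpha\|M+cE\|_F$. In all cases, $\Pi_k\ge\alpha\|G_k\|_F-C_2\|E_k\|_F$.

Since $E_k=\beta(E_{k-1}+G_k-G_{k-1})$, we have $\limsup_k\|E_k\|_F\le\tau L\eta R$. Summing (6) proves the claim. ∎

### A.2 From Loops to Objectives

Identify $x\in\mathbb R^r$ with the $m\times n$ diagonal matrix with diagonal $x$, and let $e_i$ be the coordinate vectors.

A rule has the *clock property* if for each $C\ge1$ there is $\rho>0$ such that $\mathcal O(M,E)_{rr}\ge\rho$ whenever $M,E\in\mathbb R^r$ have positive last coordinates and one of the following holds:

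- both are multiples of $e_r$;
- $\|M\|_F,\|E\|_F\le CM_r$.

**Lemma 2.** The RMS-matched rule has the clock property for exact polar factors and for continuous spectral maps. The other two rules have it when $\|P-\operatorname{MSign}\|_2\le\delta<1$.

*Proof.* For exact polar factors, $\langle M,D^M\rangle=\|M\|_*$ and $M_r>0$ force $D^M_{rr}=1$. Likewise $D^E_{rr}=1$. So $\widetilde O_{rr}=\nu^M+c\nu^E\ge\|\widetilde O\|_F/\sqrt r$, and $\mathcal O_{rr}\ge1$.

For a spectral map, the first alternative gives $\mathcal O=\phi(1)e_r$. In the second, scale so that $M_r=1$, and put $\phi_0=\min_{[1/C,1]}\phi>0$. Then $\nu^M\ge\phi_0$, $D^M_{rr}\ge\phi_0$, and $D^E_{rr}>0$, while $\|\widetilde O\|_F$ is bounded. So $\mathcal O_{rr}\ge\phi_0^3/\|\widetilde O\|_F$ is bounded away from zero.

For the other two rules, $\mathcal O_{rr}\ge1-\delta$. ∎

We use the following published result.

**Extension theorem** (Azagra et al., 2018, Theorem 3.4). Let $x_k$ be distinct points of a Hilbert space, with assigned values $f_k$ and vectors $G_k$. Suppose that for all $i,j$,

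$$
f_j\le f_i+\tfrac12\langle G_i+G_j,x_j-x_i\rangle+\tfrac{L_0}4\|x_i-x_j\|^2-\tfrac1{4L_0}\|G_i-G_j\|^2 .
\tag{7}
$$

Put

$$
g(x)=\inf_k\left\{f_k+\langle G_k,x-x_k\rangle+\tfrac{L_0}2\|x-x_k\|^2\right\}+\tfrac{L_0}2\|x\|^2,
$$

and let $\operatorname{conv}(g)$ be its convex envelope. Then $F_0=\operatorname{conv}(g)-\tfrac{L_0}2\|\cdot\|^2$ has an $L_0$-Lipschitz gradient, $F_0(x_k)=f_k$, and $\nabla F_0(x_k)=G_k$.

If $f_*=\inf_k\{f_k-\|G_k\|^2/(2L_0)\}$ is finite, then $f_*+\tfrac{L_0}2\|\cdot\|^2$ is a convex minorant of $g$. In that case $F_0\ge f_*$.

**Lemma 3 (Loop criterion).** Let the rule have the clock property. Let $q:\mathbb R\to\mathbb R^r$ be continuous, periodic, and piecewise affine with finitely many break points per period. Suppose that $q_r\equiv\epsilon>0$, and let $W\in\mathbb R^r$ have $W_r=-\epsilon$.

Suppose there are $s_0>0$ and a step function $w$, with the same period and negative mean, such that

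$$
\Pi\bigl(q(t)+sW,\ \dot q(t)-s'W\bigr)\le w(t)
\tag{8}
$$

for all $s,s'\in(0,s_0)$ and all $t$ other than break points. Then the rule is unstable.

*Proof.* **Step 1: prescribe the momentum.** For $h>0$, let $q_h(t)=\frac1{2h}\int_{t-h}^{t+h}q$. This function has a Lipschitz derivative and equals $q$ at distance at least $h$ from the break points. Choose a smooth function $\chi$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $t\ge0$, set

$$
\Gamma(t)=\chi(t)\bigl(q_h(t)+e^{-t}W\bigr)+(1-\chi(t))\,\epsilon(1-e^{-t})e_r .
$$

Then $\Gamma(0)=0$ and $\Gamma_r(t)=\epsilon(1-e^{-t})$. Both $\Gamma$ and $\dot\Gamma$ are bounded independently of $h$, and $\dot\Gamma$ is Lipschitz.

For $\tau\ge1$, put $t_k=(k+1)/\tau$ and

$$
M_k=\Gamma(t_k),\qquad E_k=\tau(M_k-M_{k-1}),\qquad G_k=M_k+E_k .
$$

By (5), these satisfy the momentum recursion with $M_{-1}=0$. Since $\tau(e^{1/\tau}-1)\ge1$, we have $(E_k)_r\ge\epsilon e^{-t_k}$. Hence

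$$
(G_k)_r\ge\epsilon\qquad\text{for all }k\ge0 .
\tag{9}
$$

**Step 2: the power is negative on average.** We have $\Pi_k\le C_0$ for a constant $C_0\ge\sup w$ that does not depend on $h$ or $\tau$. Let $w_h$ equal $C_0$ within distance $2h$ of a break point, and $w$ elsewhere. Fix $h$ so small that $w_h$ has negative mean.

Let $\tau\ge1/h$. If $t_k\ge3$ is farther than $2h$ from every break point, then

$$
M_k=q(t_k)+e^{-t_k}W,\qquad E_k=\dot q(t_k)-\tau(e^{1/\tau}-1)e^{-t_k}W .
$$

So (8) gives $\Pi_k\le w_h(t_k)$ for all large $k$. Over any one period, $\tau^{-1}\sum w_h(t_k)$ differs from $\int w_h$ by $O(1/\tau)$, uniformly over periods. Thus for all sufficiently large $\tau$,

$$
f_k:=-\frac1\tau\sum_{i<k}\Pi_i\longrightarrow+\infty .
$$

**Step 3: interpolate.** Let $x_k=-\tau^{-1}\sum_{i<k}O_i$. When $t_k\le1$, both $M_k$ and $E_k$ are multiples of $e_r$. Afterwards, $(M_k)_r\ge\epsilon/2$. The clock property therefore gives $(O_k)_{rr}\ge\rho>0$, uniformly in $k$ and $\tau$.

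Since $\Gamma$ and $\dot\Gamma$ are Lipschitz, $\|G_{k+1}-G_k\|_F\le C_1/\tau$ with $C_1$ independent of $\tau$. With $\Lambda=|i-j|/\tau$, we get

$$
\|x_i-x_j\|_F\ge\rho\Lambda,\qquad \|G_i-G_j\|_F\le C_1\Lambda .
$$

For $i<j$, we also get

$$
\left|f_j-f_i-\tfrac12\langle G_i+G_j,x_j-x_i\rangle\right|
=\frac1\tau\left|\sum_{k=i}^{j-1}\left\langle G_k-\tfrac12(G_i+G_j),O_k\right\rangle\right|
\le C_1R\Lambda^2 .
$$

So (7) holds in both orders once $L_0\rho^2/4\ge C_1R+C_1^2/(4L_0)$. This $L_0$ does not depend on $\tau$. The $f_k$ are bounded below and the $G_k$ are bounded, so the extension $F_0$ is bounded below.

**Step 4: rescale.** Define

$$
F(\Theta)=\frac{L\eta^2\tau^2}{L_0}\,F_0\!\left(\frac{\Theta}{\eta\tau}\right).
$$

This function is $L$-smooth, and $\nabla F(\eta\tau x_k)=(L\eta\tau/L_0)\,G_k$. Every rule is invariant under a common positive scaling of $(M,E)$. By induction, the iterates of (1) are $\Theta_k=\eta\tau x_k$. Now (9), the bound $\tau\ge1/(2(1-\beta))$, and $f_k\to+\infty$ give (4). ∎

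In our applications, the loop consists of phases whose relative durations do not depend on $\epsilon$. On each phase, the left side of (8) converges uniformly to a constant as $\epsilon,s,s'\to0$. It then suffices that the duration-weighted sum of these limits is negative, because $w$ can be taken to be the limit plus a small constant. One special case is the following.

**Lemma 4 (Small loops).** Let the rule have the clock property. Let $M$ and finitely many $E^{(i)}$ in $\mathbb R^r$ have last coordinate zero. Suppose the rule, restricted to diagonal pairs, is continuous at each $(M,E^{(i)})$. If weights $\pi_i>0$ satisfy

$$
\sum_i\pi_iE^{(i)}=0,\qquad \sum_i\pi_i\,\Pi(M,E^{(i)})<0,
$$

then the rule is unstable.

*Proof.* Start $q$ at $M+\epsilon e_r$, and move with velocity $E^{(i)}$ for time $\epsilon\pi_i$, for each $i$ in turn. The loop closes. Apply Lemma 3 with $W=-\epsilon e_r$ and small $\epsilon$. ∎

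## Appendix B. Preliminary Inequalities for Spectral Maps

**Lemma 5 (Newton–Schulz values).** For each $J$ there is $\ell_J\le0.68/3.2^J$ such that $p^{\circ J}$ increases from $0$ to $0.68$ on $[0,\ell_J]$ and takes values in $[0.68,1.21]$ on $[\ell_J,1]$. Moreover, $\phi=p^{\circ5}$ satisfies $\phi([0.99,1])\subset[0.68,0.73]$, and $\phi(y)=1.2$ for some $0<y<0.007$.

*Proof.* The equation $p'=0$ is quadratic in $x^2$. Its positive roots are a local maximum at $0.5545\ldots$ with value $1.2023\ldots$, and a local minimum at $1.0501\ldots$ with value $0.6818\ldots$. Also $p(1.21)<1$, and $p(x)\ge3.2x$ on $[0,0.22]$.

Set $\ell_0=0.68$, and define $\ell_{i+1}\in(0,0.22)$ by $p(\ell_{i+1})=\ell_i$. Then $\ell_{i+1}\le\ell_i/3.2$. The polynomial maps $[0,\ell_{i+1}]$ increasingly onto $[0,\ell_i]$, and maps $[\ell_{i+1},1.21]$ into $[\ell_i,1.21]$. This proves the first claim.

In the following chain, $p$ is monotone on each interval to which it is applied. Evaluating at the endpoints shows that it maps each interval into the next:

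$$
[0.99,1]\to[0.70,0.71]\to[1.10,1.12]\to[0.70,0.73]\to[1.07,1.12]\to[0.68,0.73].
$$

Finally, $p$ takes the value $1.2$ in $(0,0.68)$, and $p^{\circ4}$ maps $[0,\ell_4]$ onto $[0,0.68]$ with $\ell_4<0.007$. ∎

**Lemma 6 (Accuracy of spectral maps).** If $\phi$ is nondecreasing on $[0,\ell]$ and $|\phi-1|\le\delta_0<1$ on $[\ell,1]$, then its spectral map is $(\delta_0+r\ell)$-accurate.

*Proof.* The first condition in (2) is immediate. The singular values below $\ell\|A\|_F$ sum to at most $r\ell\|A\|_*$, which gives the second.

For the third, let $\psi=\min(\phi,1)$ on $[0,\ell)$ and $\psi=1$ on $[\ell,\infty)$. Then $\psi$ is nondecreasing and $|\psi-\phi|\le\delta_0$ on $[0,1]$. For $t>0$, put

$$
\Psi(s)=\int_0^{|s|}\psi,\qquad K_t(A)=t\sum_{i=1}^r\Psi\bigl(\sigma_i(A)/t\bigr).
$$

The sum of an even convex function over the singular values is convex in the matrix, and applying scalar subgradients to the singular values gives a matrix subgradient (Lewis, 1995). So $U\psi(\Sigma/t)V^\top\in\partial K_t(A)$.

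The derivative of $t\Psi(\sigma/t)$ in $t$ is almost everywhere $\Psi(s)-s\psi(s)\in[-\ell,0]$, where $s=\sigma/t$. Hence $K_t(A)$ is $r\ell$-Lipschitz in $t$ and extends continuously to $t=0$.

Define $K(A)=K_{\|A\|_F}(A)$. For $A\ne0$ and $t=\|A\|_F$,

$$
\begin{aligned}
K(A)-K(A')&\le K_t(A)-K_t(A')+r\ell\|A-A'\|_F\\
&\le\langle P(A),A-A'\rangle+(\delta_0+r\ell)\|A-A'\|_* .
\end{aligned}
$$

For $A=0$, the condition holds because $K\ge0$. ∎

## Appendix C. Proofs of the Main Results

Lemma 2 supplies the clock property in every construction below.

### C.1 Proof of Theorem 1

With a continuous spectral map, the RMS-matched rule is continuous on diagonal pairs wherever $M$, $E$, and $\widetilde O$ are nonzero. We apply Lemma 4. Coordinates that are not shown are zero.

**(a)** Take $y$ from Lemma 5 and put $x=\sqrt{1-y^2}$. Then $x-y>0.99$, $\phi(y)=1.2$, and $0.68\le\phi(x)\le0.73$. Let

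$$
M=(x,y),\qquad E=-(y,x)/c .
$$

We have $D^M=(\phi(x),\phi(y))$ and $D^E=-(\phi(y),\phi(x))$. Also

$$
\nu^M=c\nu^E=\nu:=x\phi(x)+y\phi(y)<0.74 .
$$

Thus $\widetilde O=\nu\,(\phi(y)-\phi(x))\,(-1,1)\ne0$. With $N=\sqrt{(\phi(x)^2+\phi(y)^2)/2}>0.97$, this gives

$$
\mathcal O(M,E)=N(-1,1),\qquad \Pi(M,E)=-\frac{1+c}{c}N(x-y).
$$

Give $E$ weight $1$, and close the loop with the velocity $-vE$ of weight $1/v$. As $v\to\infty$, we have $\mathcal O(M,-vE)\to(\phi(y),\phi(x))$, so $\Pi(M,-vE)/v\to\nu/c$. The weighted sum of powers tends to

$$
\frac{\nu-(1+c)N(x-y)}{c}<\frac{0.74-0.96}{c}<0 .
$$

Lemma 4 applies for large $v$.

**(b)** Let $M=e_1$ and $x=\sqrt{1-j\ell^2}$, so that $x\ge1/\sqrt2\ge\ell$. Let $V^\pm=(x,\pm\ell,\dots,\pm\ell)$, with $j$ copies of $\pm\ell$. Use the velocities $vV^+$ and $vV^-$, each with weight $1/(2vx)$, and the velocity $-ue_1$ with weight $1/u$. Their weighted sum is zero.

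As $v\to\infty$, the update at $(M,vV^\pm)$ tends to $\phi(1)P(V^\pm)/\|P(V^\pm)\|_F$. The joint contribution of the first two velocities therefore tends to

$$
\phi(1)\,\frac{x\phi(x)+j\ell\phi(\ell)}{x\sqrt{\phi(x)^2+j\phi(\ell)^2}}
\le\phi(1)\left(\frac2{\sqrt j}+\ell\sqrt{2j}\right),
$$

where we used $\phi(x)\le2\phi(\ell)$.

For the third velocity, $\widetilde O=\phi(1)^2(1-cu)e_1$. If $u\ne1/c$, its contribution is $\phi(1)\operatorname{sign}(1-cu)\,(1/u-1)$. Let $u\to1/c$, from below if $c<1$ and from above if $c>1$. The contribution tends to $-\phi(1)|1-c|$. By hypothesis, the total is negative for suitable $u$ and $v$. ∎

### C.2 Proof of Theorem 2

Put $\theta=3-2\sqrt2$.

**(a)** Let $g=1-\theta c-|1-c|$. For $c>0$, we have $g>0$ exactly when $c<2/(1+\theta)=1+1/\sqrt2$. Set

$$
\mu=|1-c|+g/2=1-\theta c-g/2\in(0,1).
$$

Write $a=\|M\|_*$, $b=\|E\|_*$, and $z=cb$, and write $\langle E,D^M\rangle=\zeta b$ with $|\zeta|\le1$. We claim that

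$$
\Pi(M,E)\ge\mu\zeta b+\frac g{14}(a+b).
\tag{10}
$$

By (5) and spectral–nuclear duality, $\langle E_k,D_k^M\rangle\ge\tau(\|M_k\|_*-\|M_{k-1}\|_*)$. So (10) and Lemma 1, with $K=\mu\|\cdot\|_*$, prove part (a).

If $\widetilde O=0$, then $a=cb$, and either $b=0$ or $\zeta=-1$. In this case (10) follows from $\mu\ge g/2$ and $c<2$.

Otherwise, put $\omega=\|\widetilde O\|_F/\sqrt r$. Both polar factors have Frobenius norm $\sqrt r$, so $\mathcal O=\widetilde O/\omega$ and

$$
|a-z|\le\omega\le a+z .
$$

Since $\langle M,D^E\rangle\ge-a$,

$$
\langle M+E,\widetilde O\rangle\ge a^2-az+zb+\zeta ab=\tfrac{1+\zeta}2N_++\tfrac{1-\zeta}2N_-,
$$

where

$$
N_+=a(a-z)+b(a+z),\qquad N_-=(a-z)(a-b).
$$

So $\Pi-\mu\zeta b$ is at least a convex combination of $X_+=N_+/\omega-\mu b$ and $X_-=N_-/\omega+\mu b$. We bound both.

*The term $X_+$.* Since $c<2$, we have $N_+=a^2+(1-c)ab+cb^2\ge0$. Hence

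$$
X_+\ge a\,\frac{a-z}{a+z}+(1-\mu)b .
\tag{11}
$$

The identity $a(a-z)+\theta z(a+z)=\bigl(a-(\sqrt2-1)z\bigr)^2$ then gives $X_+\ge(1-\mu-\theta c)b=gb/2$.

*The term $X_-$.* If $N_-\ge0$, then $X_-\ge\mu b\ge gb/2$. If $N_-<0$, then $a$ lies strictly between $b$ and $cb$. In that case $N_-/\omega\ge-|a-b|\ge-|1-c|b$, and again $X_-\ge gb/2$.

If $a\le6b$, then $gb/2\ge g(a+b)/14$, which proves (10). If $a>6b$, then $z<a/3$, so $(a-z)/(a+z)\ge1/2$. Now (11) gives $X_+\ge a/2$, and $N_->0$ gives $X_-\ge(a-b)/2$. Both are at least $5(a+b)/14$. Since $g\le1$, this proves (10) in the remaining case.

**(b)** Put $\lambda_+=1+\sqrt2$, for which $(\lambda_+-1)/(\lambda_+(\lambda_++1))=\theta$. Since $c(1+\theta)>2$, we can fix $\lambda_->1$ with $c(\theta+1/\lambda_-)>2$.

Let $\xi(t)$ oscillate between $\epsilon$ and $2\epsilon$, rising at speed $\lambda_+/c$ and falling at speed $\lambda_-/c$. In Lemma 3, take

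$$
q=\Bigl(1,\ \frac{\xi}{r-2},\dots,\frac{\xi}{r-2},\ \epsilon\Bigr),\qquad W=e_1-\epsilon e_r .
$$

For $0<s,s'<1$, both arguments in (8) have full rank. With the upper sign for the rising phase,

$$
D^M=(1,\dots,1),\qquad D^E=(-1,\pm1,\dots,\pm1,1).
$$

As $\epsilon,s,s'\to0$, we have $\nu^M\to1$ and $c\nu^E\to\lambda_\pm$. The power converges uniformly to

$$
\Pi_\pm=\frac{1-\lambda_\pm\pm(\lambda_\pm/c)(1\pm\lambda_\pm)}{\omega_\pm},\qquad
\omega_\pm^2=\frac{2+2\lambda_\pm^2+(r-2)(1\pm\lambda_\pm)^2}{r}.
$$

As $r\to\infty$, we have $\omega_\pm\to\lambda_\pm\pm1$, and so

$$
\Pi_+\to\frac{1-\lambda_+}{1+\lambda_+}+\frac{\lambda_+}c,\qquad \Pi_-\to-1+\frac{\lambda_-}c .
$$

The durations of the two phases are proportional to $c/\lambda_\pm$, and

$$
\frac c{\lambda_+}\Pi_++\frac c{\lambda_-}\Pi_-\longrightarrow2-c\Bigl(\theta+\frac1{\lambda_-}\Bigr)<0 .
$$

Lemma 3 therefore applies for every sufficiently large $r$. ∎

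### C.3 Proof of Theorem 3

Put $d=\delta/(1-\delta)<1/2$ and $\kappa=(1+\delta)/(1-\delta)<2$. The smaller root of $\kappa x^2-2x+d=0$ is

$$
\lambda_*=\frac{d}{1+\sqrt{1-\kappa d}}=\sqrt{c_{\rm sep}(\delta)}<\frac12 .
$$

Since $\kappa\lambda_*^2+d=2\lambda_*$, every real $\lambda$ satisfies

$$
c(1-\kappa\lambda)+\lambda(\lambda-d)=(c-\lambda_*^2)(1-\kappa\lambda)+(\lambda-\lambda_*)^2 .
\tag{12}
$$

For both rules, $R\le\frac32(1+\delta)\sqrt r\le2\sqrt r$.

**Stability of the clipped rule.** From (2) and (5),

$$
\langle M_k,D_k^E\rangle\ge-\kappa\nu_k^M,\qquad
\langle E_k,D_k^M\rangle\ge\tau\bigl(K(M_k)-K(M_{k-1})\bigr)-d\,\nu_k^E .
$$

Hence $\Pi_k\ge\tau(K(M_k)-K(M_{k-1}))+Q(\nu_k^M,\nu_k^E)$, where

$$
Q(a,b)=(1-\kappa\lambda)a+(\lambda-d)b,\qquad\lambda=\min\{cb/a,\ 1/2\}.
$$

The function $Q$ is positively homogeneous, and it is continuous on the segment $a+b=1$, $a,b\ge0$. We check that it is positive there.

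If $\lambda=1/2$, both coefficients are positive. If $\lambda<1/2$, then $a>0$ and $b=\lambda a/c$, so $Q$ equals $a/c$ times (12). This is positive because $c>\lambda_*^2$.

By compactness, $Q(a,b)\ge\gamma'(a+b)$ with $\gamma'>0$ depending only on $c$ and $\delta$. Finally, $\nu_k^M+\nu_k^E\ge(1-\delta)\|G_k\|_*$, so Lemma 1 applies.

**Instability of the clipped rule.** Let $0<c<\lambda_*^2$. On non-diagonal inputs, let $P=\operatorname{MSign}$. On a diagonal input $x$, multiply the first two entries of $\operatorname{MSign}(x)$ respectively by

$$
\begin{cases}
1-\delta\ \text{ and }\ 1-\delta\operatorname{sign}(x_2x_3),&|x_1|\ge|x_2|,\\
1+\delta\ \text{ and }\ 1-\delta,&|x_1|<|x_2| .
\end{cases}
$$

This defines an orthogonalizer within $\delta$ of $\operatorname{MSign}$.

Put $b=\lambda_*/c$ and $W=e_1-\epsilon e_r$. Define a loop of period $4\epsilon$ as follows.

- $q_1=1$ and $q_r=\epsilon$.
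- $q_2$ rises from $\epsilon$ at speed $b$ for half the period, then falls back at the same speed.
- $q_3$ interpolates $0,\epsilon^2,0,-\epsilon^2,0$ linearly at the times $0,\epsilon,2\epsilon,3\epsilon,4\epsilon$.
- All other coordinates vanish.

For small $\epsilon,s,s'$, with the upper sign for the rising half,

$$
D^M=(1-\delta,\ 1\mp\delta,\ \dots),\qquad D^E=(-1-\delta,\ \pm(1-\delta),\ \dots).
$$

As $\epsilon,s,s'\to0$, we have $M+E\to(1,\pm b,0,\dots,0)$ and $\lambda\to cb=\lambda_*$. The limiting powers are

$$
(1-\delta)-\lambda_*(1+\delta)\pm b-\delta b+\lambda_*(1-\delta)b .
$$

By (12), their average is

$$
(1-\delta)\bigl[1-\kappa\lambda_*+(\lambda_*-d)b\bigr]=\frac{1-\delta}{c}(c-\lambda_*^2)(1-\kappa\lambda_*)<0 .
$$

Lemma 3 applies.

**Stability of the inside rule.** Let $N_k=M_k+cE_k$, so that $cG_k=N_k-(1-c)M_k$. Put

$$
\gamma=\frac{c(1+\delta)-2\delta}2>0,\qquad \mu=1-\delta-\gamma>0 .
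$$

By (2),

$$
\begin{aligned}
c\,\Pi_k&\ge(1-\delta)\|N_k\|_*-(1-c)(1+\delta)\|M_k\|_*\\
&=\gamma\bigl(\|N_k\|_*+\|M_k\|_*\bigr)+\mu\bigl(\|N_k\|_*-\|M_k\|_*\bigr).
\end{aligned}
$$

The first bracket is at least $c\|G_k\|_*$. By convexity and (5), the second is at least

$$
c\langle E_k,\operatorname{MSign}(M_k)\rangle\ge c\tau\bigl(\|M_k\|_*-\|M_{k-1}\|_*\bigr).
$$

Divide by $c$ and apply Lemma 1 with $K=\mu\|\cdot\|_*$.

**Instability of the inside rule.** Let $0<c<c_{\rm in}(\delta)$, and take

$$
P(A)=\bigl(1-\delta\operatorname{sign}(A_{11}A_{22})\bigr)\operatorname{MSign}(A).
$$

Let $\xi$ oscillate between $0$ and $\epsilon$, rising at speed $v$ and falling at speed $u<1/c$. Take $q=(1+\xi,\ \epsilon\xi,\ 0,\dots,0,\ \epsilon)$ and $W=-\epsilon e_r$.

For $\epsilon<cu$, the first entry of $M+cE$ is positive and the second has the sign of $\dot\xi$. The limiting powers are therefore $(1-\delta)(1+v)$ and $(1+\delta)(1-u)$. Weight them by the relative durations $1/v$ and $1/u$. As $v\to\infty$ and $u\uparrow1/c$, the sum tends to

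$$
(1-\delta)-(1+\delta)(1-c)=c(1+\delta)-2\delta<0 .
$$

Lemma 3 applies for suitable $u$ and $v$. ∎

### C.4 Proof of Corollary 1

Dividing $P$ by a positive constant only rescales the stepsize of the clipped rule. By Lemma 5, $p^{\circ J}/0.945$ is increasing on $[0,\ell_J]$ and lies within $0.281$ of $1$ on $[\ell_J,1]$. Since $r\ell_J\le0.68/14<0.049$, Lemma 6 shows that $\operatorname{NS}_J/0.945$ is $0.33$-accurate. We have $c_{\rm sep}(0.33)<1/4$, so Theorem 3(a) applies. ∎
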